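\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Sensor Assignment Algorithms for Minimax Tracking of Targets with Unknown Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the assignment of stationary range sensors to targets with unknown inputs, taking the worst-case tracking (one-step prediction) error itself as the objective. Each sensor measures one target per step. The targets have bounded speed and stay in convex regions of fixed dimension, and the noise is bounded. For a common speed bound, we give a deterministic polynomial-time closed-loop policy whose error is always within a constant factor of the minimax error over all adaptive, randomized policies. The factor is independent of the numbers of sensors and targets, the geometry and the horizon. For squared ranges the comparison is at equal noise. For plain ranges it is with policies whose noise is larger by a factor $1+\epsilon$, for any fixed $\epsilon>0$. This margin is necessary: without it, and with noise bounded in Euclidean norm, a factor $L^{1-\kappa}$ for $L$ targets is NP-hard for every $\kappa>0$. For squared ranges and arbitrary speeds, we also show that a periodic schedule of fixed teams matches any adaptive policy up to a constant factor, for every target at once. In contrast, maximizing an observability measure at the current estimates, even exactly, can lose an unbounded factor.
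\end{abstract}

\section{Introduction}
Sensors are assigned to targets in order to keep the tracking error small. The usual approach replaces this goal by a score for a single time step and solves the resulting matching problem~\cite{isler,gibson,goossens}. Zhou and Tokekar~\cite{zt} considered range sensors that measure one target at a time, and targets whose inputs are bounded but unknown. They scored a team of sensors by a measure of its observability matrix. They obtained a $1/2$--approximation for monotone submodular measures and a $1/3$--approximation for pairs of sensors. These guarantees have been extended to robots with actions~\cite{li} and to heterogeneous sensors~\cite{rakhshan}.

All of these guarantees concern the score. They do not bound the error of the tracker that uses the assignments, and the simulations in~\cite{zt} show that a good total score can leave a target poorly tracked. Bounding the error is a different kind of problem. The measurements are nonlinear, assignments and estimates depend on each other, and the competitor is an arbitrary feedback policy over an infinite horizon.

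We first solve this closed-loop problem up to a constant factor, for bounded noise, convex regions, a common speed bound and fixed dimension. With the squared ranges used in~\cite{zt}, our policy competes with every policy at the same noise level. With plain ranges it competes with every policy whose noise is larger by a factor $1+\epsilon$, and we show that some margin is needed unless $\mathrm{P}=\mathrm{NP}$. The guarantee is also local. As long as the targets avoid configurations near which no policy can localize them well within a radius $R$, our policy competes even with policies that are promised that the targets stay within $R$ of their current positions.

We then allow each target its own speed and required accuracy. For squared ranges, one linear program describes the achievable error vectors up to a constant factor. Its constraints use a \emph{clipped} observability measure, in which the contribution of each sensor is capped.

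Scheduling over an infinite horizon has been studied in other models. Le Ny et al.~\cite{leny} treat linear Gaussian systems in continuous time, where arbitrarily fast switching realizes a fractional assignment. In query models for moving points~\cite{evans}, one query reveals a whole position. Here a position is revealed only by a suitable team measuring at the same instant, and the teams compete for sensors. To our knowledge, no approximation guarantee for the minimax error was known in this setting.

Our estimator is of set-membership type~\cite{bertsekas}, and our lower bound builds on the two-point method of optimal recovery~\cite{donoho}. The rounding uses ideas from geometric approximation, machine scheduling and digraph coloring, which are credited where they appear.

\section{Overview of the Problem and Results}
\subsection{Problem Formulation}
There are $N$ sensors at points $s_1,\dots,s_N\in\mathbb{R}^d$, not necessarily distinct, and $L$ targets. No relation between $N$ and $L$ is assumed. Target $l$ stays in a convex polytope $\Omega_l$ and satisfies
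\[
\|x_l(t+1)-x_l(t)\|\le u_l,\qquad t=0,1,\dots
\]
The initial positions are known. Norms without a subscript are Euclidean.

At time $t$, a \emph{policy} uses the readings from times before $t$ to output estimates $\hat x_l(t)$ and disjoint teams $S_1(t),\dots,S_L(t)$ of sensors. Each $i\in S_l(t)$ then reads
\[
z_i=h_i(x_l(t))+\sigma_{il}\,\xi_i .
\]
We consider \emph{squared ranges}, $h_i(x)=\frac12\|x-s_i\|^2$, and \emph{plain ranges}, $h_i(x)=\|x-s_i\|$. The scales $\sigma_{il}\in(0,\infty]$ are known, and $\sigma_{il}=\infty$ means that $i$ cannot sense $l$. At \emph{noise level} $\theta$, the noise of each team at each step is arbitrary subject to
\[
\|(\xi_i)_{i\in S_l(t)}\|_p\le\theta ,
\]
where $p\in\{2,\infty\}$ is fixed. Our policies always operate at level $1$.

The \emph{error} of a policy on target $l$ is the supremum of $\mathbb{E}\|\hat x_l(t)-x_l(t)\|$ over times, trajectories and noise. The expectation is over the policy's random choices. Trajectories are fixed in advance, and the noise may depend on the chosen teams. Our policies are deterministic, so their bounds hold in every run.

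For a configuration $x\in\prod_l\Omega_l$ and $R\in(0,\infty]$, let $V_\theta(x,R)$ be the infimum over all policies of the largest error of a target, at noise level $\theta$, when each target $l$ is confined to $\Omega_l\cap B(x_l,R)$. Here $B$ denotes a closed ball. These policies know $x$ and $R$ and have unlimited computing power. Thus $V_\theta(x,\infty)$ is the minimax error of the whole problem.

\begin{problem}[Closed-Loop Assignment]\label{p:loop}
Given a common speed bound $u_l=u$, find a policy that minimizes the largest error of a target.
\end{problem}

\begin{problem}[Area Assignment]\label{p:area}
Given arbitrary speed bounds, find a policy that minimizes a nonnegatively weighted sum, or weighted maximum, of the errors $E_1,\dots,E_L$ of the targets.
\end{problem}

Without loss of generality, $0<u\le\max_l\diam\Omega_l$ in Problem~\ref{p:loop} and $0<u_l\le\diam\Omega_l$ in Problem~\ref{p:area}. The data given to an algorithm are rational. Polynomial time means time per step polynomial in their length, for fixed $d$ and $\epsilon$.

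\subsection{Contributions}
\begin{enumerate}
\item We show that every accurate policy, however adaptive, yields a solution of a linear program (Theorem~\ref{t:lower}), and that every solution yields a schedule of disjoint teams (Theorem~\ref{t:round}).
\item We give a constant-factor policy for Problem~\ref{p:loop}, with a noise margin $1+\epsilon$ in the case of plain ranges (Theorem~\ref{t:main}). This is our main result.
\item For squared ranges, we give a constant-factor periodic schedule for Problem~\ref{p:area} (Theorem~\ref{t:area}). It extends to random noise with unknown correlation in time (Corollary~\ref{c:random}).
\item We show that memoryless assignment and teams of at most $d$ sensors can each cost a deterministic policy an unbounded factor (Theorem~\ref{t:base}). For plain ranges and $p=2$, we show that the noise margin cannot be removed unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{t:hard}).
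\end{enumerate}

\section{Bounding the Tracking Error}
For plain ranges, fix a rational $\epsilon\in(0,1]$ and put $\theta^*=1+\epsilon$. For squared ranges, put $\epsilon=1$ and $\theta^*=1$. Let $\eta=\epsilon/14$ and $\gamma=1+\eta$, so that $\gamma^7\le1+\epsilon\le2$. A \emph{constant} depends only on $d$ and $\epsilon$.

For a target $l$ that is clear from the context, define the \emph{separation}
\[
\delta_i(y,y')=\frac{|h_i(y)-h_i(y')|}{2\sigma_{il}},\qquad \delta_S=(\delta_i)_{i\in S}.
\]
If $\|\delta_S(y,y')\|_p\le\theta$, then the \emph{averaged readings} $\frac12(h_i(y)+h_i(y'))$, $i\in S$, are possible at level $\theta$ both from $y$ and from $y'$.

\begin{lem}\label{l:mono}
For $m,e\in\mathbb{R}^d$ and $0\le\lambda\le1$,
\[
\delta_i(m+\lambda e,m-\lambda e)\le\delta_i(m+e,m-e).
\]
For squared ranges, the left side equals $\lambda$ times the right side.
\end{lem}

The lemmas are proved in the appendix.

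A \emph{request} for target $l$ is a triple $(K_l,\rho_l,n_l)$. Informally, it asks that a target known to be in $K_l$ be located to within $\rho_l$ about once in $n_l$ steps. The set $K_l$ is $\Omega_l$ or a nonempty intersection of $\Omega_l$ with a ball, $n_l\in\{1,2,4,\dots\}$, and $\rho_l\ge4n_lu_l$. For plain ranges we also require $\diam K_l\le32\rho_l$. A \emph{chord} of the request is a pair $y,y'\in K_l$ with $\|y-y'\|=\rho_l$. A team $S$ \emph{resolves} the request if $\|\delta_S\|_p\ge\gamma$ on every chord.

\begin{lem}\label{l:kernel}
There is a constant integer $k$ such that the following hold for every request.
\begin{enumerate}
\item[(a)] Every nonempty family $\mathcal F$ of teams has a nonempty subfamily $\mathcal F'$ of at most $k$ teams, called a \emph{kernel}, such that on every chord
\[
\max_{S\in\mathcal F'}\|\delta_S\|_p\ge\gamma^{-2}\max_{S\in\mathcal F}\|\delta_S\|_p .
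\]
For a family of single sensors, a kernel can be computed in polynomial time.
\item[(b)] For every team $U$ one can compute in polynomial time weights $w(i)\ge0$, $i\in U$, of total at most $k$, such that $\|\delta_{U\setminus F}\|_2\ge\gamma^{-2}\|\delta_U\|_2$ on every chord whenever $w(F)\le\eta/2$.
\end{enumerate}
\end{lem}

Put $v_i=\delta_i/\gamma^5$. For $p=2$ let $q_i=\min\{1,v_i^2\}$. For $p=\infty$ let $q_i=1$ if $v_i\ge1$, and $q_i=0$ otherwise. The \emph{clipped observability measure} of a fractional assignment $\alpha=(\alpha_{il})$ is
\[
\omega_l(\alpha)=\inf_{\text{chords }(y,y')}\ \sum_{i=1}^N\alpha_{il}\,q_i(y,y'),
\]
with $\omega_l=\infty$ if there is no chord.

For squared ranges, $h_i(y)-h_i(y')=(m-s_i)^T(y-y')$, where $m$ is the midpoint of the chord. The vectors $(m-s_i)^T$ are the known rows of the observability matrix of~\cite{zt}. So for $p=2$, and without the cap, the sum would be the quadratic form of a weighted symmetric observability matrix.

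Given one request per target, consider the linear program
\begin{equation}\label{e:lp}
\begin{gathered}
0\le\alpha_{il}\le1,\qquad \omega_l(\alpha)\ge1\quad\text{for all }l,\\
\sum_l\alpha_{il}/n_l\le4k\quad\text{for all }i .
\end{gathered}
\end{equation}

\begin{thm}\label{t:lower}
Suppose that some policy has error at most $n_lu_l/2$ on each target $l$, at noise level $\theta^*$, when the targets are confined to the sets $K_l$. Then \eqref{e:lp} is feasible.
\end{thm}
\begin{proof}
Targets without a chord stay still, receive $\alpha_{il}=0$, and are ignored below. Fix prices $\pi_i\ge0$ with $\sum_i\pi_i=1$. Say that a team \emph{splits} a chord if $\|\delta_S\|_p>\gamma^7$ on it. The cost of a chord is the least price of a team that splits it, or $\infty$ if there is none. Costs take finitely many values, so target $l$ has a chord $m_l\pm e_l$ of maximum cost $b_l$.

We first bound the $b_l$. Define
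\[
y_l^\pm(t)=m_l\pm\lambda_l(t)e_l,\qquad
\lambda_l(t)=\frac{2u_l}{\rho_l}\operatorname{dist}(t,2n_l\mathbb Z).
\]
Both paths have speed $u_l$, and $\lambda_l\le\frac12$. They meet at the start of each \emph{cycle} of $2n_l$ steps and are $2n_lu_l$ apart at its middle.

In the reference run, every target follows $y_l^+$. A team that splits the chosen chord receives exact readings. Any other team receives the averaged readings of $y_l^+(t)$ and $y_l^-(t)$. By Lemma~\ref{l:mono}, the norm of this noise is at most $\gamma^7$ for plain ranges and $\gamma^7/2$ for squared ranges. In both cases it is at most $\theta^*$.

Fix $l$ and a cycle. Let $A$ be the event that no team given to $l$ in the first $n_l$ steps of the cycle splits its chord. Consider a second run with the same random choices and the same rule for readings, in which $l$ follows $y_l^-$ during this cycle only. On $A$, the two runs produce the same estimate at the middle of the cycle. Their expected errors at that time therefore sum to at least $2n_lu_l\Pr(A)$, and so $\Pr(A)\le\frac12$.

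Hence $b_l$ is finite, and in the reference run the teams given to $l$ have expected total price at least $b_l/2$ in each cycle. The teams used in one step are disjoint and have total price at most $1$. Averaging over $2\max_ln_l$ steps gives
\begin{equation}\label{e:price}
\sum_l b_l/n_l\le4 .
\end{equation}

Next we find one team that serves all chords of $l$. Every chord is split by a team of price at most $b_l$. Let $U_l$ be the union of a kernel of the family of all teams of price at most $b_l$. Then $\pi(U_l)\le kb_l$, and $\|\delta_{U_l}\|_p\ge\gamma^5$ on every chord. The latter implies $\sum_{i\in U_l}q_i\ge1$ on every chord. Call a tuple $(U_l)$ with this last property \emph{good}.

By \eqref{e:price}, for every $\pi$ there is a good tuple with $\sum_i\pi_i\sum_{l:i\in U_l}1/n_l\le4k$. The minimax theorem gives a distribution on good tuples with $\sum_l\Pr(i\in U_l)/n_l\le4k$ for every $i$. Then $\alpha_{il}=\Pr(i\in U_l)$ solves \eqref{e:lp}.
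\end{proof}

\section{Assignment Algorithms}
Two subroutines rely on the dimension being fixed.

\begin{lem}\label{l:comp}
The following can be done in polynomial time.
\begin{enumerate}
\item[(a)] Given requests, either \emph{reject} them, in which case \eqref{e:lp} is infeasible, or find $\alpha$ satisfying \eqref{e:lp} with $\omega_l\ge1$ relaxed to $\omega_l\ge1-\eta$.
\item[(b)] Given one step of readings from a team that resolves the request of a target lying in $K_l$, find a point within $2\rho_l$ of that target.
\end{enumerate}
\end{lem}

\subsection{From Fractional Assignments to Disjoint Teams}
A \emph{periodic schedule} gives each target $l$ a fixed team $S_l$ at the times in one residue class modulo a period $P_l$. Teams used at the same time must be disjoint.

\begin{thm}\label{t:round}
There is a constant integer $Q\ge8$ with the following property. Suppose that $0\le\alpha_{il}\le1$, that $\omega_l(\alpha)\ge1-\eta$ for all $l$, and that $\sum_l\alpha_{il}/n_l\le8k$ for all $i$. Then one can compute in polynomial time a periodic schedule with $P_l=Qn_l$ in which each $S_l$ resolves the request of $l$.
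\end{thm}

We use the rounding theorem of Karp et al.~\cite{karp} in the following form. Let the coordinates of a vector $f\ge0$ be partitioned into groups, each of sum $1$. Let $G$ be a nonnegative matrix with column sums at most $\Delta$. Then one can find in polynomial time a $0/1$ vector $\hat f$ with a single $1$ in each group such that $G\hat f\le Gf+\Delta$ in every row.

\begin{proof}
We first construct teams that overlap, and then remove the overlaps. Targets without a chord receive the empty team.

\emph{Step 1: Forming teams.} We construct teams $U_l$ with
\begin{equation}\label{e:teams}
\|(v_i)_{i\in U_l}\|_p\ge\gamma^{-2},\qquad
\sum_{l:i\in U_l}1/n_l\le\Lambda
\end{equation}
on every chord and for every sensor, where $\Lambda$ is a constant. The construction extends the slots of Shmoys and Tardos~\cite{shmoys} from numbers to kernels. Large fractions are taken outright, as in knapsack-cover rounding~\cite{carr}.

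Fix $l$ and let $\zeta=\eta/(10k)$. If $p=2$, let $H_l=\{i:\alpha_{il}\ge\zeta\}$, and give each sensor outside $H_l$ a \emph{stock} of $\alpha_{il}/\zeta\le1$. If $p=\infty$, let $H_l=\emptyset$ and give each sensor a stock of $2\alpha_{il}$.

Run the following process in an auxiliary time $\tau\ge0$. Compute a kernel of the sensors that have stock left. Consume the stock of each of its members at unit rate until one runs out, and repeat. Let $T(\tau)$ be the kernel in use, with $T(\tau)=\emptyset$ once all stock is gone. At most $N$ kernels are computed. Slot $j$ is the interval $[(j-1)/k,j/k)$. We use slots $1,\dots,kN$ if $p=2$, and only slot $1$ if $p=\infty$.

Each slot of each target forms a group. Its variables are the fractions of the slot during which the various sets $T(\tau)$ are in use. For each $(i,l)$, take a row that counts the selected sets of $l$ containing $i$. For each $i$, take a row that sums these counts over $l$ with coefficients $1/n_l$. The column sums are at most $2k$, and each fractional count is at most $k$ times the stock. Select one set per slot by the rounding theorem, and let $U_l$ be the union of $H_l$ and the sets selected for $l$. The second part of \eqref{e:teams} holds with $\Lambda=8k(k+1)/\zeta+2k$. For $p=2$, a sensor lies in at most $3k$ selected sets of any one target.

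To prove the first part, fix a chord. Lay the initial stocks along $[0,\infty)$ as consecutive intervals, closed on the left and open on the right, in order of decreasing $v_i$. Let $v^*(z)$ be the value $v_i$ of the interval containing $z$, or $0$ if there is none. At any moment of slot $j$, less than $j$ units of stock have been consumed. So if $v^*(j)>0$, a sensor with $v_i\ge v^*(j)$ still has stock. By the kernel property, the set selected in slot $j$ contains a sensor with $v_i\ge\gamma^{-2}v^*(j)$.

If $p=\infty$, the sensors with $v_i\ge1$ have total stock at least $2(1-\eta)>1$. Thus $v^*(1)\ge1$, as required.

If $p=2$ and $\sum_{i\in H_l}q_i\ge1-2\eta$, we are done because $1-2\eta\ge\gamma^{-4}$. Otherwise $\sum_{i\notin H_l}\alpha_{il}q_i\ge\eta$, and therefore
\[
\sum_{j\ge1}v^*(j)^2\ge\int_1^\infty\min\{1,v^*(z)^2\}\,dz\ge\frac\eta\zeta-1\ge9k .
\]
Hence $\sum_{i\in U_l}v_i^2\ge\gamma^{-4}\cdot9k/(3k)\ge\gamma^{-4}$. This proves \eqref{e:teams}.

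\emph{Step 2: Measuring overlaps.} For $p=2$, let $w_l$ be the weights on $U_l$ from Lemma~\ref{l:kernel}(b). For $p=\infty$ we have $|U_l|\le k$, and we give each member weight $1$. In both cases the total weight is at most $k$. Moreover, after deleting sensors of total weight at most $\eta/2$, the team still resolves the request, since $\gamma^5\gamma^{-2}\gamma^{-2}=\gamma$.

Put $c_{ll'}=w_l(U_l\cap U_{l'})$ for $l'\ne l$, and $c_{ll}=0$. By \eqref{e:teams},
\begin{equation}\label{e:row}
\sum_{l'}c_{ll'}/n_{l'}\le M:=k\Lambda .
\end{equation}
Let $Q$ be the least power of two that is at least $12M/\eta$. We will choose offsets $o_l$ modulo $Qn_l$. Say that $l'\neq l$ \emph{blocks} $l$ if $n_{l'}\le n_l$ and $o_l\equiv o_{l'}\pmod{Qn_{l'}}$. Let $S_l$ be $U_l$ minus the teams $U_{l'}$ of all its blockers. If two targets are served at the same time, one blocks the other, so their teams are disjoint. It remains to ensure that
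\[
\operatorname{loss}(l):=\sum_{l'\text{ blocks }l}c_{ll'}\le\eta/2\quad\text{for all }l .
\]

\emph{Step 3: Choosing offsets.} We adapt the eigenvector weighting used to color digraphs~\cite{bang,girao}, with a damping term that bounds the running time. Process the classes $\mathcal C=\{l:n_l=n\}$ in increasing order of $n$. Later classes do not affect the losses of earlier ones.

By \eqref{e:row}, the matrix $(c_{ll'}/(nM))_{l,l'\in\mathcal C}$ has row sums at most $1$. By the Neumann series, the system
\[
\mu_l=1+\frac1{2nM}\sum_{l'\in\mathcal C}\mu_{l'}c_{l'l},\qquad l\in\mathcal C,
\]
has a solution with $\mu_l\ge1$ and $\sum_l\mu_l\le2L$. Start with arbitrary offsets in $\mathcal C$ and let $\Phi=\sum_{l\in\mathcal C}\mu_l\operatorname{loss}(l)\le2kL^2$. The part of $\Phi$ that depends on $o_l$ is
\[
\Phi_l=\mu_l\operatorname{loss}(l)+\sum_{l'\in\mathcal C:\,o_{l'}=o_l}\mu_{l'}c_{l'l}.
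\]
For a uniformly random $o_l$, its mean is at most
\[
\frac{\mu_lM}{Q}+\frac{2nM\mu_l}{Qn}\le\frac{\eta\mu_l}4 .
\]
An offset attaining at most the mean is found by fixing its bits, lowest first, by conditional expectations. If $\operatorname{loss}(l)>\eta/2$, then $\Phi_l>\eta\mu_l/2$, so moving $l$ to this offset lowers $\Phi$ by at least $\eta/4$. After at most $8kL^2/\eta$ moves, every loss in $\mathcal C$ is at most $\eta/2$.
\end{proof}

\subsection{A Constant-Factor Policy for Problem~\ref{p:loop}}
Algorithm~\ref{a:loop} keeps a ball of a common radius $r$ around each estimate. It tries to schedule teams that will halve the radius. When the requests are rejected, it doubles the radius, and Theorem~\ref{t:lower} shows that no policy could have done much better.

\begin{algorithm}[t]
$\hat x_l\leftarrow x_l(0)$ for all $l$, and $n\leftarrow1$\;
Write $r=8Qnu$ and $\mathcal R_l=(\Omega_l\cap B(\hat x_l,r),\,r/16,\,n)$ for the current $n$ and $\hat x_l$\;
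\For{each phase}{
\lWhile{Lemma~\ref{l:comp}(a) rejects $(\mathcal R_l)_l$}{$n\leftarrow2n$}
Run the schedule of Theorem~\ref{t:round} for $Qn$ steps, reporting the estimates $\hat x_l$\;
Replace each $\hat x_l$ by the point from Lemma~\ref{l:comp}(b)\;
$n\leftarrow\max\{1,n/2\}$\;
}
\caption{Closed-Loop Assignment}\label{a:loop}
\end{algorithm}

\begin{thm}\label{t:main}
Algorithm~\ref{a:loop} is deterministic and runs in polynomial time. Let $C=64Q$, and consider any run at noise level $1$. For every time $t$ and target $l$,
\[
\|\hat x_l(t)-x_l(t)\|\le C\,V_{\theta^*}(x(t),R)
\]
holds with $R=\infty$. It also holds for every finite $R$ such that $C\,V_{\theta^*}(x(t'),R)\le R$ for all $t'\le t$. Here $\theta^*=1$ for squared ranges and $\theta^*=1+\epsilon$ for plain ranges.
\end{thm}
\begin{proof}
Write $V=V_{\theta^*}$. The triples $\mathcal R_l$ are requests, because $r/16\ge4nu$ and their sets have diameter at most $2r$. Doubling stops at the latest when $r/16>\max_l\diam\Omega_l$, since there are then no chords. So each phase takes polynomial time.

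We claim that each phase starts with all targets within $r/2$ of their estimates. This holds initially and is preserved by doubling. During a phase a target moves at most $Qnu=r/8$, so it stays in its ball and its error is at most $r$. It is served once and located to within $2(r/16)=r/8$. At the start of the next phase it is within $r/4$ of its new estimate, and the new radius is at least $r/2$. This proves the claim. It remains to bound $r$.

Suppose that radius $r$ is rejected at time $t'$. By Theorem~\ref{t:lower}, no policy achieves error $nu/2=r/(16Q)$ on the sets of these requests. These sets lie in the balls $B(x_l(t'),3r/2)$. Therefore
\begin{equation}\label{e:reject}
V(x,R)\ge\frac r{16Q}\quad\text{if}\quad\max_l\|x_l-x_l(t')\|+\frac{3r}2\le R .
\end{equation}

We also have $V(x,R)\ge\min\{R/2,u/4\}$. Indeed, some $\Omega_l$ contains a segment of length $u/2$ starting at $x_l$. In the first step, that target may stay still or move $\min\{R,u/2\}$ along the segment, with the same readings at time $0$. The hypothesis on $R$ excludes $V(x(t),R)\ge R/2$. Hence $V(x(t),R)\ge u/4$ and $R\ge16Qu$.

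If $R$ is finite, let $r^*$ be the number of the form $8Qu\cdot2^j$, $j\ge0$, in $(R/4,R/2]$. A rejection of $r^*$ at a time $t'\le t$ would give $V(x(t'),R)>R/C$ by \eqref{e:reject}, contrary to the hypothesis. So all radii up to time $t$ are at most $R/2$. This is trivially true when $R=\infty$.

Let $r$ be the radius of the phase containing $t$. If $r=8Qu$, then $r\le32Q\,V(x(t),R)$. Otherwise there has been a rejection. Let the last one have radius $r_0$ and time $t'$. The phases since then have had radii $2r_0,r_0,r_0/2,\dots,r$. So each target has moved at most $4r_0/8=r_0/2$ since $t'$. As $2r_0\le R$, inequality \eqref{e:reject} gives
\[
V(x(t),R)\ge\frac{r_0}{16Q}\ge\frac r{32Q}.\qedhere
\]
\end{proof}

\begin{rem}
Suppose that competing policies may also use the readings at time $t$ in $\hat x_l(t)$. Theorem~\ref{t:lower} still holds, with $A$ defined on the first $n_l+1$ steps of the cycle. The proof above then gives error at most $C(V'+u)$, where $V'$ is their minimax error at level $\theta^*$.
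\end{rem}

\subsection{Periodic Schedules for Problem~\ref{p:area}}
For squared ranges a request may cover the whole region. The assignment then needs no feedback to be near-optimal in the worst case.

\begin{thm}\label{t:area}
For squared ranges at noise level $1$, there is a constant $C'$, depending only on $d$, such that:
\begin{enumerate}
\item[(a)] Given $E_1,\dots,E_L$ such that some policy has error at most $E_l$ on each target $l$, one can compute in polynomial time a periodic schedule with errors at most $C'E_l$.
\item[(b)] One can compute in polynomial time a periodic schedule that is a $C'$--approximation for Problem~\ref{p:area}.
\end{enumerate}
\end{thm}
\begin{proof}
(a) As in the preceding proof, $E_l\ge u_l/4$. Let $n_l\ge1$ be the least power of two with $n_lu_l\ge2E_l$, so that $n_lu_l\le4E_l$. By Theorem~\ref{t:lower}, the requests $(\Omega_l,4n_lu_l,n_l)$ are not rejected. Apply Theorem~\ref{t:round} and always report the latest point from Lemma~\ref{l:comp}(b), or $x_l(0)$ before the first one. The error is at most $(8+Q)n_lu_l$.

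(b) We let a linear program choose the periods. For each $l$, let $n$ range over $1,2,4,\dots$ up to the first value with $4nu_l>\diam\Omega_l$. Take variables $f_{ln}$ and $\alpha_{iln}$ with
\[
\sum_nf_{ln}=1,\quad 0\le\alpha_{iln}\le f_{ln},\quad\sum_{l,n}\frac{\alpha_{iln}}n\le4k .
\]
Require $\sum_i\alpha_{iln}q_i\ge f_{ln}$ on all chords of $\Omega_l$ of length $4nu_l$, with the $q_i$ rounded up as in the proof of Lemma~\ref{l:comp}(a). Minimize the objective of Problem~\ref{p:area} at $\bar E_l=\sum_nf_{ln}nu_l$. By the argument in (a), with $n_l$ capped at its last value, the optimum is at most four times the objective of any policy.

Let $n_l$ be least such that $F_l:=\sum_{n\le n_l}f_{ln}\ge\frac12$. Then $n_lu_l\le2\bar E_l$. Put $\alpha_{il}=\sum_{n\le n_l}\alpha_{iln}/F_l$, so that $\sum_l\alpha_{il}/n_l\le8k$. A chord contains concentric chords of all smaller lengths, so Lemma~\ref{l:mono} gives $\omega_l(\alpha)\ge1-\eta$. Finish as in (a).
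\end{proof}

\begin{cor}\label{c:random}
Theorem~\ref{t:area} also holds when bounded noise is replaced by random noise $\xi_{il}(t)$ with mean $0$ and variance at most $1$, uncorrelated over $i$ for each $(l,t)$. Here errors are expectations, in the worst case over all such laws, so the correlation in time is arbitrary.
\end{cor}

The proof is in the appendix.

\section{Baseline Comparisons and Hardness}
Call a deterministic policy \emph{memoryless} if its teams are a function of its current estimates, and its estimates start at $x(0)$ and do not change as long as every reading equals the value they predict. This includes maximizing any of the measures in~\cite{zt}, greedily or exactly, at the mean of an extended Kalman filter that models the input as zero-mean.

The teams proposed in~\cite{zt} for arbitrary measures are pairs in the plane and triples in space. It is classical that $d$ ranges leave a mirror ambiguity. Part (b) below shows that changing the team over time need not remove it.

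\begin{thm}\label{t:base}
For both kinds of ranges, both values of $p$ and every $u\in(0,1]$, there are instances with minimax error at most $3u$ in which, respectively,
\begin{enumerate}
\item[(a)] $d=L=2$, $N\geq 2$ is arbitrary, and every memoryless policy has error at least $1$;
\item[(b)] every deterministic policy whose teams have at most $d$ sensors has error at least $1/4$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Both regions are $\{0\}\times[-1,1]$, and both targets start at the origin. One sensor is at $(0,Y)$. The others are on the horizontal axis, at distance at least $Y$ from the origin. All scales $\sigma_{il}$ equal $N$ for squared ranges and $u/2$ for plain ranges. For large $Y$, the first sensor alone locates a target to within $u$, so alternating it gives error at most $3u$. For large $Y$, it is also possible at level $1$ for the other sensors to read $h_i(0)$ wherever the target is.

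Let every reading be $h_i(0)$. A memoryless policy never changes its estimates or teams. One target never receives the first sensor. That target may walk to $(0,1)$ while the other stays at the origin.

(b) One target starts at the origin of $[-1,1]^d$. Choose $d+1$ sensors in a coordinate hyperplane $H$, any $d$ of them affinely independent. Move one slightly off $H$, so that on the cube the reflection in the affine hull of any $d$ sensors is within $u/4$ of the reflection in $H$. The $d+1$ ranges determine the position. By compactness, small enough scales $\sigma_{il}$ give minimax error at most $2u$.

Let the target move along the normal of $H$ at speed at most $u/2$ until it reaches height $1/2$, with exact readings. At each $t\ge1$, extend the policy's team to $d$ sensors and reflect the target in their affine hull. Starting from the origin, the reflected points form a trajectory of speed at most $u$ with the same readings. The two trajectories end at least $3/4$ apart.
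\end{proof}

\begin{rem}
For squared ranges and $p=\infty$, teams of $d+1$ sensors suffice in Theorem~\ref{t:area}. From each team, keep a maximum-volume basis of the vectors $(-s_i,1)/\sigma_{il}$. This lowers $\|\delta_S\|_\infty$ by a factor of at most $d+1$. By Lemma~\ref{l:mono}, multiplying $\rho_l$ by $d+1$ restores it.
\end{rem}

\begin{thm}\label{t:hard}
Consider plain ranges with $p=2$, and fix $d\ge1$ and $\kappa\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time policy has error at most $L^{1-\kappa}\,V_1(x,\infty)$ on all instances of Problem~\ref{p:loop}.
\end{thm}
\begin{proof}
Take a graph with $L$ vertices, none isolated, and chromatic number $\chi$. Each vertex is a target with speed $1$ in the segment $[-L,L+1]$ of a coordinate axis. Target $l$ has two private sensors at the point $1$, with scale $1$. Each edge is a sensor at the point $0$ that senses only its two endpoints. If $l$ has degree $g$, choose a common rational scale $\sigma_{il}$ for its edges such that $2/g<\sigma_{il}^{-2}\le2/(g-\frac13)$. All other scales are infinite. Call a team \emph{full} for $l$ if it contains all $g+2$ sensors that sense $l$.

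For points $y,y'$ of the axis with midpoint $m$,
\[
\sigma_{il}\,\delta_i(y,y')=\min\{|y-y'|/2,\ |m-s_i|\}.
\]
Let $W\in(2,3]$ be the sum of $\sigma_{il}^{-2}$ over the edges at $l$. For a full team and $|y-y'|\ge2$,
\[
\|\delta_S\|_2^2\ge W\min\{1,m^2\}+2\min\{1,(m-1)^2\}>1 .
\]
So a full team locates its target to within $2$. Cycling through the color classes gives $V_1\le\chi+2\le3\chi$. On the other hand, a team that is not full has $\sum_{i\in S}\sigma_{il}^{-2}\le4$, so $\|\delta_S\|_2\le1$ whenever $m=\frac12$.

Simulate the assumed policy for $L$ steps with all targets at $\frac12+t$. Give exact readings to full teams, and the averaged readings of $\frac12\pm t$ to all others. A target that has had no full team before a time $T\le L$ could be at either of $\frac12\pm T$, which forces error at least $T$. Let $T=\lfloor3L^{1-\kappa}\chi\rfloor+1$. If $T\le L$, every target has had a full team before time $T$.

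Color each vertex by the time of its first full team. This is a proper coloring, because adjacent vertices share a sensor. If some vertex is left uncolored, use $L$ colors instead. In all cases at most $T\le4L^{1-\kappa}\chi$ colors are used. But approximating $\chi$ within $L^{1-\kappa/2}$ is NP-hard~\cite{zuckerman}.
\end{proof}

\section{Conclusion}
We have shown that range sensors can be assigned with a constant-factor guarantee on the worst-case tracking error, for bounded noise and convex regions of fixed dimension. Plain ranges require an arbitrarily small noise margin. The quantity to optimize is a clipped observability measure of the rates at which sensors are used, and submodularity plays no role.

Our constants are large and have not been optimized. We do not treat mobile sensors, or different speed bounds with plain ranges. Our lower bounds also do not cover noise that is known to be independent over time, where repeated readings can be averaged.

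\appendix
\section*{Proof for Lemma~\ref{l:mono}}
Assume $e\ne0$ and $\lambda>0$, and put $w=m-s_i$. For squared ranges, the two values of $h_i$ differ by $2\lambda|w^Te|$. For plain ranges they differ by
\[
\frac{4\lambda|w^Te|}{\|w+\lambda e\|+\|w-\lambda e\|}=\frac{4|w^Te|}{\phi(1/\lambda)},
\]
where $\phi(z)=\|zw+e\|+\|zw-e\|$. The function $\phi$ is even and convex, hence nondecreasing on $[0,\infty)$. \qed

\section*{Proof for Lemma~\ref{l:kernel}}
Let $D=d+1$. To a chord associate
\[
Z=\big(y-y',\ \tfrac12(\|y\|^2-\|y'\|^2)\big)\in\mathbb R^D .
\]
We claim that the chords fall into at most $J$ classes, for a constant $J$, such that each class has vectors $a_1,\dots,a_N\in\mathbb R^D$ with
\begin{equation}\label{e:lin}
|a_i^TZ|\le\delta_i\le\gamma\,|a_i^TZ|
\end{equation}
on all of its chords.

For squared ranges one class suffices, with $a_i=(-s_i,1)/(2\sigma_{il})$. For plain ranges, $\delta_i=|(-s_i,1)^TZ|/(\sigma_{il}g_i)$, where $g_i=\|y-s_i\|+\|y'-s_i\|\ge\rho_l$. Cover $K_l$ by a constant number of grid cubes of diameter at most $\eta\rho_l/4$, and classify chords by the cubes containing their endpoints. Within a class, $g_i$ varies by at most $\eta\rho_l/2$. So we can compute a rational $\bar g_i$ with $g_i\le\bar g_i\le\gamma g_i$ throughout the class. Take $a_i=(-s_i,1)/(\sigma_{il}\bar g_i)$. This proves the claim. Put $k=J\lceil4D/\eta\rceil^D$.

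(a) We use the kernel construction of Agarwal et al.~\cite{agarwal}. Let $X\subset\mathbb R^D$ be compact and nonempty. Choose in $X$ a basis of its span with maximum volume. By Cramer's rule, every point of $X$ has coordinates in $[-1,1]$ in this basis. Divide this cube into cells of side at most $\eta/(2D)$, and keep one point of $X$ from each cell that meets $X$. For every $Z$, the values $a^TZ$ at two points of one cell differ by at most $\frac\eta2\max_{a\in X}|a^TZ|$. So the kept points preserve this maximum up to a factor $1-\eta/2\ge\gamma^{-1}$.

For each class, apply this to the set $X$ of all vectors $\sum_{i\in S}\beta_ia_i$, where $S\in\mathcal F$ and $\beta$ lies in the unit ball of the norm dual to $\|\cdot\|_p$. Then
\[
\max_{a\in X}|a^TZ|=\max_{S\in\mathcal F}\|(a_i^TZ)_{i\in S}\|_p .
\]
For each kept point, put a team that produces it into $\mathcal F'$. Inequality \eqref{e:lin} costs one more factor $\gamma$. For single sensors it suffices to take the finite set of their vectors $a_i$ as $X$, which takes polynomial time.

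(b) In each class, let $G=\sum_{i\in U}a_ia_i^T$, with pseudoinverse $G^+$. The leverage scores $a_i^TG^+a_i$ sum to at most $D$, and
\[
(a_i^TZ)^2\le(a_i^TG^+a_i)\,Z^TGZ .
\]
Let $w(i)$ be the sum of the scores of $i$ over all classes. The total weight is at most $JD\le k$. If $w(F)\le\eta/2$, deleting $F$ leaves at least a fraction $1-\eta/2$ of $Z^TGZ$ in each class. Now apply \eqref{e:lin}. \qed

\section*{Proof for Lemma~\ref{l:comp}}
For polynomials of bounded degree in a fixed number of variables, all realizable sign patterns can be listed, with sample points, in polynomial time~\cite{basu}. The level sets of $h_i$ and $\delta_i$ are described by a bounded number of such polynomials.

(a) For $p=2$, round each $q_i$ up to a multiple of $\eta/N$. For $p=\infty$, leave it unchanged. The resulting vector is determined by the signs of polynomially many polynomials in $(y,y')\in\mathbb R^{2d}$. We can therefore list all vectors that arise from chords, and solve the resulting relaxation of \eqref{e:lp} explicitly. Reject if it is infeasible. Otherwise its solution has $\omega_l\ge1-\eta$, because $\alpha_{il}\le1$.

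(b) The residuals of a point $y$ are $(z_i-h_i(y))/\sigma_{il}$. For $p=\infty$, find $y\in K_l$ with all residuals in $[-1,1]$. For $p=2$, cap the squared residuals at $2$, round them down to multiples of $\eta/N$, and find $y\in K_l$ at which they sum to at most $1$. The true position $x$ qualifies, so listing sign patterns finds such a $y$. Its residual vector has norm at most $\sqrt\gamma$, and hence
\[
\|\delta_S(x,y)\|_p\le(1+\sqrt\gamma)/2<\gamma .
\]
If $\|x-y\|\ge\rho_l$, the segment between them contains a concentric chord, and Lemma~\ref{l:mono} contradicts the assumption that $S$ resolves the request. So $\|x-y\|<\rho_l$. Round $y$ to a grid of mesh $\rho_l/d$. This adds at most $\rho_l$ to the error and keeps the length of the estimates bounded over time. \qed

\section*{Proof for Corollary~\ref{c:random}}
Use $p=2$ and the requests $(\Omega_l,32n_lu_l,n_l)$. Up to constants, the proof of Theorem~\ref{t:area} only needs replacements for Lemma~\ref{l:comp}(b) and Theorem~\ref{t:lower}.

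\emph{Estimation.} Let $y$ be the least-squares estimate over $\Omega_l$, which minimizes a quartic in $d$ variables. The vectors $(h_i(x)/\sigma_{il})_{i\in S_l}$ lie in an affine space of dimension at most $d+1$. Let $\Pi$ be the orthogonal projection onto its direction space. Comparing the residual of $y$ with that of the true position $x$ gives $\|\delta_{S_l}(x,y)\|_2\le\|\Pi\xi\|$. The team is fixed in advance, so $\mathbb E\|\Pi\xi\|^2\le d+1$. Since $S_l$ resolves the request, Lemma~\ref{l:mono} gives $\|x-y\|\le\rho_l\max\{1,\|\Pi\xi\|\}$. The expected distance is thus at most $(1+\sqrt{d+1})\rho_l$.

\emph{Lower bound.} Suppose that a policy has errors at most $n_lu_l/4$. Use the paths from the proof of Theorem~\ref{t:lower}, for which now $\lambda_l\le1/16$. Let $\xi_{il}(t)=16\lambda_l(t)g_{il}$, where the $g_{il}$ are independent standard Gaussians, drawn afresh in each cycle. Within a cycle of $l$, all readings of $l$ by sensor $i$ are known functions of a single Gaussian of unit variance. Its means under $y_l^+$ and $y_l^-$ differ by $\delta_i/8$, where $\delta_i$ is taken on the chosen chord.

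Let $A$ be the event that the \emph{union} of the teams given to $l$ in the first $n_l$ steps of the cycle does not split the chord. Stop both runs at the middle of the cycle, or just before the readings that would make the union split the chord, whichever comes first. By the chain rule, the Kullback--Leibler divergence between the stopped runs is at most $\gamma^{14}/128\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

The two expected errors at the middle of the cycle therefore sum to at least $2n_lu_l(\Pr(A)-\frac18)$, so $\Pr(A)\le\frac12$. The price of the union is at most the total price of the teams. Hence \eqref{e:price} holds, and the rest of the proof of Theorem~\ref{t:lower} is unchanged. \qed

\begin{thebibliography}{99}
\bibitem{isler} V. Isler, S. Khanna, J. Spletzer, and C. J. Taylor, ``Target tracking with distributed sensors: The focus of attention problem,'' \emph{Comput. Vis. Image Underst.}, vol. 100, pp. 225--247, 2005.
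\bibitem{gibson} M. Gibson, G. Kanade, E. Krohn, and K. Varadarajan, ``Quasi-polynomial time approximation schemes for target tracking,'' arXiv:0907.1080, 2009.
\bibitem{goossens} D. Goossens, S. Polyakovskiy, F. C. R. Spieksma, and G. J. Woeginger, ``The focus of attention problem,'' \emph{Algorithmica}, vol. 74, pp. 559--573, 2016.
\bibitem{zt} L. Zhou and P. Tokekar, ``Sensor assignment algorithms to improve observability while tracking targets,'' arXiv:1709.06428, 2017.
\bibitem{li} P. Li and L. Zhou, ``Assignment algorithms for multi-robot multi-target tracking with sufficient and limited sensing capability,'' arXiv:2303.04894, 2023.
\bibitem{rakhshan} S. A. Rakhshan, M. Golestani, and H. Kong, ``Observability-driven assignment of heterogeneous sensors for multi-target tracking,'' arXiv:2508.21309, 2025.
\bibitem{leny} J. Le Ny, E. Feron, and M. A. Dahleh, ``Scheduling continuous-time Kalman filters,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 6, 2011.
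\bibitem{evans} W. Evans and D. Kirkpatrick, ``Frequency-competitive query strategies to maintain low congestion potential among moving entities,'' arXiv:2205.09243, 2022.
\bibitem{bertsekas} D. P. Bertsekas and I. B. Rhodes, ``Recursive state estimation for a set-membership description of uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 16, no. 2, 1971.
\bibitem{donoho} D. L. Donoho, ``Statistical estimation and optimal recovery,'' \emph{Ann. Statist.}, vol. 22, no. 1, 1994.
\bibitem{karp} R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani, ``Global wire routing in two-dimensional arrays,'' \emph{Algorithmica}, vol. 2, 1987.
\bibitem{shmoys} D. B. Shmoys and \'E. Tardos, ``An approximation algorithm for the generalized assignment problem,'' \emph{Math. Program.}, vol. 62, 1993.
\bibitem{carr} R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, ``Strengthening integrality gaps for capacitated network design and covering problems,'' in \emph{Proc. SODA}, 2000.
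\bibitem{bang} J. Bang-Jensen and M. M. Halld\'orsson, ``Vertex coloring edge-weighted digraphs,'' \emph{Inform. Process. Lett.}, vol. 115, 2015.
\bibitem{girao} A. Gir\~ao, T. Kittipassorn, and K. Popielarz, ``Generalised majority colourings of digraphs,'' arXiv:1701.03780, 2017.
\bibitem{zuckerman} D. Zuckerman, ``Linear degree extractors and the inapproximability of max clique and chromatic number,'' \emph{Theory Comput.}, vol. 3, 2007.
\bibitem{agarwal} P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, ``Approximating extent measures of points,'' \emph{J. ACM}, vol. 51, no. 4, 2004.
\bibitem{basu} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\end{thebibliography}
\end{document}
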